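\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\CP}{C_{\mathcal{P}}}
\newcommand{\bo}{\widehat\beta^{o}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Oracle Property for Sparse Additive Models of Multivariate Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of the oracle theorem of Yang, Yu, Wang and Zhao for sparse additive autoregressions fitted with B-splines and the group MCP penalty. Two counterexamples show that the theorem is false as printed: it needs an identifiability condition and a suitably scaled concavity parameter. The corrected theorem keeps the original regularization level, including its constant, the probability $1-p^{-1}$, and the rate $n^{-2d/(2d+1)}$. The oracle solution is the global minimizer once $n$ is large relative to $p$. It is the only sparse stationary point even when $\log p$ is a small power of $n$. The proof quotes only textbook properties of B-splines and the bounded differences inequality.
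\end{abstract}

\section{Introduction}

Nonlinear Granger causality among $p$ time series can be described by the sparse additive model (SpAM)
\begin{equation}\label{eq:model}
X_i[t+1]=\sum_{j=1}^p f_{ij}(X_j[t])+\epsilon_i[t+1],
\end{equation}
where series $j$ is a parent of series $i$ if $f_{ij}\not\equiv0$. Yang, Yu, Wang and Zhao \cite{YYWZ} expand each $f_{ij}$ in $q$ B-splines and minimize a least squares loss plus a group minimax concave penalty (MCP). Their main theorem \cite[Section 3]{YYWZ} uses the regularization level
\begin{equation}\label{eq:lambda}
\lambda=8\sigma\Big(\frac1{\sqrt n}+\frac{\sqrt{\log p}}{n}\Big).
\end{equation}
It asserts that for large $n$, with probability at least $1-p^{-1}$, the estimator equals the least squares fit on the true parents, and that its squared $L^2$ error is $O_P(n^{-2d/(2d+1)})$. Here $n$ is the sample size, $\sigma^2$ the noise variance and $d>1/2$ the smoothness. This paper corrects that statement and gives it a simpler proof.

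\subsection{Motivations}

\noindent\textbf{Why a new proof?} The argument in \cite{YYWZ} passes through ten lemmas. It uses chaining with bracketing entropy, a Bernstein inequality for mixing sequences, a net on the sphere and the Hanson--Wright inequality, and it imports the restricted eigenvalue bound and the final rate from \cite{HHW,Stone}. It also has gaps. It treats the noise as independent after fixing the design, although the design depends on past noise. And it checks only that the oracle solution is stationary.

\medskip\noindent\textbf{Why a new statement?} The printed hypotheses admit models that no estimator can learn. They also allow a fixed concavity parameter, for which the global minimizer selects false parents. Section~\ref{sec:ex} gives both examples. The literal statement therefore has no proof.

\subsection{Related Works}

\noindent\textbf{Fitting additive models.} Spline rates for independent data are due to Stone \cite{Stone} and, in high dimensions, to Huang, Horowitz and Wei \cite{HHW}. For dependent data, Huang and Yang \cite{HY} prove consistent selection by BIC, Chen and Christensen \cite{CC} study series regression with $\beta$-mixing regressors and martingale difference errors, and Zhou and Raskutti \cite{ZR} study a kernel estimator. We know of no other proof of the theorem of \cite{YYWZ}.

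\medskip\noindent\textbf{Nonconvex penalties.} Our deterministic step is standard: the oracle solution satisfies the optimality conditions, and convexity on sparse subspaces gives uniqueness \cite{Zhang,ZZ,WLZ}. The closest version is the fixed design result for group MCP of Huang, Breheny and Ma \cite[Section 4]{HBM}.

\medskip\noindent\textbf{Concentration.} Comparing well separated observations with independent ones is classical; see Yu \cite{Yu}. We take from Hsu, Kakade and Zhang \cite{HKZ} the idea of bounding a norm through an independent Gaussian vector. Bernstein inequalities for vector martingales, of the kind proved in Lemma~\ref{lem:mart}, appear in \cite{Ziemann,Janz}. Partialling out regressors goes back to Frisch and Waugh \cite{FW}. We claim none of these tools as new.

\subsection{Our Contribution}

The simplification rests on two observations. First, the vector of B-splines has Euclidean norm at most one. A dimension-free bound therefore controls each block of the Gram matrix to within $n^{-1/2}$, up to a logarithm. This is below the eigenvalue scale $1/q$ because $d>1/2$, so no net or chaining is needed. Second, after the parents are partialled out with \emph{population} coefficients, the gradient at the oracle solution is a martingale plus small errors. One bound on that martingale yields stationarity, the constant in \eqref{eq:lambda}, and the rate.

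\medskip\noindent\textbf{Notations}: $\|\cdot\|$ is the Euclidean or operator norm. For functions, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $[a,b]$. A bar denotes an average over $t=1,\dots,n$. Subscripts $j$ and $S$ on vectors and matrices select blocks, and a vector is $m$-sparse if at most $m$ of its blocks are nonzero. The positive constants $c,C$ may change from line to line. They depend only on the spline degree and the constants in the assumptions. The model and the parameters $p,q,m,\gamma$ may vary with $n$.

\section{Fitting SpAMs for Time Series}

We observe $X[1],\dots,X[n+1]$ and fix a target series $i$. Put $f_j=f_{ij}$, $S=\{j:f_j\not\equiv0\}$, $y_t=X_i[t+1]$ and $\ve_t=\epsilon_i[t+1]$. Let $\Fc_t$ be generated by $X[1],\dots,X[t]$. From conditions (A1)--(A7) of \cite{YYWZ} we use the following.

\begin{assumption}[General setup]\label{as:H}~
\begin{itemize}
\item[(H1)] $|S|\le\CP$.
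\item[(H2)] The $\ve_t$ are i.i.d.\ and bounded, with mean $0$ and variance $\sigma^2>0$, and $\ve_t$ is independent of $\Fc_t$.
\item[(H3)] Each $X_j[t]$ lies in $[a,b]$ and has a density between $q_{\min}>0$ and $q_{\max}$ there.
\item[(H4)] For $j\in S$, $f_j$ is bounded, $\E f_j(X_j[t])=0$ and $\|f_j\|_2\ge c_f>0$. The derivative $f_j^{(l)}$ is H\"older of order $\alpha\in(0,1]$ with a fixed constant, and $d=l+\alpha>1/2$.
\end{itemize}
\end{assumption}

The density and mixing conditions (A6) and (A8) of \cite{YYWZ} concern one coordinate at a time. We need joint versions. Let $m\ge\max(|S|,1)$ be an integer.

\begin{assumption}[Joint conditions]\label{as:J}
There are constants $\kappa,C_0>0$ and $\rho\in(0,1)$ such that:
\begin{itemize}
\item[(J1)] For all $t$, all sets $A$ of at most $2m$ coordinates and all bounded functions $g_j$,
\[
\Var\Big(\sum_{j\in A}g_j(X_j[t])\Big)\ge\kappa\sum_{j\in A}\Var g_j(X_j[t]).
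\]
\item[(J2)] Each pair process $U_t=(X_j[t],X_k[t])$ is geometrically $\beta$-mixing. That is, for all $t$ and $h\geq1$, the joint law of $(U_s)_{s\le t}$ and $(U_s)_{s\ge t+h}$ is within $C_0\rho^h$ of the product of their laws in total variation.
\end{itemize}
\end{assumption}

Condition (J1) holds if the joint densities of these sets of coordinates are bounded below, by comparison with the uniform law. Such a lower bound is assumed by Stone \cite{Stone}, whose lemma is invoked in \cite{YYWZ}. Condition (J2) holds if the vector series is geometrically $\beta$-mixing. We do not assume stationarity.

\subsection{Reduction to Group Lasso}

Let $\phi=(\phi_1,\dots,\phi_q)^\top$ be the B-splines on $[a,b]$ with equally spaced knots and a fixed degree at least $l$. (The degree $l-1$ printed in \cite{YYWZ} is too low for approximation of order $q^{-d}$.) We use three standard facts \cite[Chapters IX and XII]{dB}, \cite[Chapter 5]{DL}:
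\begin{equation}\label{eq:spline}
\phi_k\ge0,\ \ \sum_k\phi_k=1;\qquad
\frac cq\|v\|^2\le\|v^\top\phi\|_2^2\le\frac Cq\|v\|^2;\qquad
\min_v\|f_j-v^\top\phi\|_\infty\le Cq^{-d}.
\end{equation}
The first gives $\|\phi(x)\|\le1$. Let $\psi_j=\phi-\overline{\phi(X_j)}$, and let $Z=(Z_1,\dots,Z_p)$, where $Z_j$ has rows $\psi_j(X_j[t])^\top$.

Since $\mathbf 1^\top\psi_j=0$, a block of coefficients is determined only up to a multiple of $\mathbf 1$. We normalize it to lie in $H=\{v\in\R^q:\mathbf 1^\top v=0\}$. By \eqref{eq:spline}, there are $\beta_j^*\in H$, constants $\omega_j$ and functions $e_j$, all zero for $j\notin S$, such that
\begin{equation}\label{eq:approx}
f_j=\beta_j^{*\top}\phi+\omega_j+e_j,\qquad\|e_j\|_\infty\le Cq^{-d}.
\end{equation}
For $j\in S$, taking standard deviations at $X_j[1]$ gives $\sqrt{q_{\min}}\,c_f\le Cq^{-1/2}\|\beta_j^*\|+Cq^{-d}$. Hence, for large $q$,
\begin{equation}\label{eq:signal}
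\|\beta_j^*\|\ge c\sqrt q\qquad(j\in S).
\end{equation}
The signal strength hypothesis in the theorem of \cite{YYWZ} is thus automatic, and we omit it.

\subsection{Nonconvex Penalties}

The group MCP objective, with concavity parameter $\gamma>0$, is
\[
F(\beta)=\frac1{2n}\|y-Z\beta\|^2+\sum_{j=1}^pr(\|\beta_j\|),\qquad r(z)=\int_0^z\Big(\lambda-\frac s\gamma\Big)_+ds.
\]
So $r(z)=\lambda z-z^2/(2\gamma)$ for $z\le\gamma\lambda$, and $r$ is constant afterwards. We regard $F$ as a function on $H^p$. This loses nothing for minimization, because projecting each block onto $H$ preserves the fitted functions and does not increase $F$. A point is \emph{stationary} if all one-sided directional derivatives of $F$ there are nonnegative.

\subsection{From Time Series to Independent Samples}

Mixing enters only through the following bound, which does not depend on the dimension.

\begin{lemma}\label{lem:mix}
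Let $U_1,\dots,U_n$, $n\ge2$, be random vectors in the unit ball of a Euclidean space that satisfy the mixing bound in (J2). Then for $z\ge\log n$,
\[
\Pb\big(\|\bar U-\E\bar U\|>Cz/\sqrt n\big)\le e^{-z}.
\]
\end{lemma}

Define $\mu_j=\E\,\overline{\phi(X_j)}$ and $x_j[t]=\phi(X_j[t])-\mu_j\in H$, and stack these blocks into $x[t]$. The rows of $Z$ are $(x[t]-\bar x)^\top$. Set
\[
\Sigma=\E\,\overline{xx^\top},\qquad\hS=Z^\top Z/n=\overline{xx^\top}-\bar x\bar x^\top.
\]

\begin{lemma}[Gram matrix]\label{lem:gram}
Let Assumptions \ref{as:H} and \ref{as:J} hold. Put $\delta=C\log(np)/\sqrt n$ with $C$ large enough, and suppose that $mq\delta\to0$. For large $n$:
\begin{itemize}
\item[(i)] $\tr\Sigma_{jj}\le1$, $\|\Sigma_{jj}\|\le C/q$ and $\|\mu_j\|^2\le C/q$.
\item[(ii)] On an event $\Ec_1$ of probability at least $1-3/(n^3p)$, the quantities $|\bar\ve|$, $\|\bar x_j\|$ and $\|\overline{x_jx_k^\top}-\Sigma_{jk}\|$ are at most $\delta$ for all $j,k$. In particular $\|\hS_{jk}-\Sigma_{jk}\|\le2\delta$.
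\item[(iii)] Every $2m$-sparse $v\in H^p$ satisfies $v^\top\Sigma v\ge c\|v\|^2/q$ and, on $\Ec_1$, $v^\top\hS v\ge c\|v\|^2/q$.
\end{itemize}
\end{lemma}

\section{Main Results: Oracle Properties}

\begin{definition}[Oracle solution]
The oracle solution $\bo$ minimizes $\|y-Z\beta\|$ over those $\beta\in H^p$ that vanish outside $S$. Its component functions are $\widehat f_j=(\bo_j)^\top\psi_j$.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:H} and \ref{as:J} there is a constant $K$ with the following property. Let $\lambda$ be given by \eqref{eq:lambda}, let $\gamma=o(\sqrt{nq})$, and suppose that
\begin{equation}\label{eq:growth}
Kn^{1/(2d+1)}\le q=O(n^{1/(2d+1)}),\qquad\log p=o(q),\qquad mq\log(np)=o(\sqrt n).
\end{equation}
Then for large $n$, with probability at least $1-(np)^{-1}$:
\begin{itemize}
\item[(a)] $\bo$ is unique, has support exactly $S$, and is a strict local minimizer of $F$.
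\item[(b)] If $\gamma\ge Kq$, then $\bo$ is the unique minimizer of $F$ among $m$-sparse vectors and the only $m$-sparse stationary point of $F$.
\end{itemize}
Moreover, $\sum_{j=1}^p\|\widehat f_j-f_j\|_2^2=O_P(n^{-2d/(2d+1)})$.
\end{theorem}

The estimator $\widehat\beta$ is described in two ways in \cite{YYWZ}. Part (b) gives $\Pb(\widehat\beta=\bo)\ge1-p^{-1}$, and the rate for $\widehat\beta$, under each description.
\begin{itemize}
\item In \cite[Section 2.1]{YYWZ}, $\widehat\beta$ is the \emph{global minimizer}. Take $m=p$, so that sparsity is no restriction. Then \eqref{eq:growth} allows every fixed $p$, and more generally $p\log n=o(n^{(d-1/2)/(2d+1)})$.
\item In \cite[Section 4]{YYWZ}, $\widehat\beta$ is identified with the \emph{unique sparse local solution}. Take $m=\CP$. Then \eqref{eq:growth} allows $\log p\le n^\nu$ for any $\nu<\min(1,d-1/2)/(2d+1)$. The eigenvalue proof in \cite{YYWZ} also takes $\log p$ to be a small power of $n$.
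\end{itemize}
Stationarity of $\bo$, which is what the proof in \cite{YYWZ} addresses, is contained in part (a). That part covers every fixed $\gamma$. Part (a) and the rate use (J1) only for $A=S$.

Some lower bound on $q$ is needed for the rate. The factor $K$ in that bound only makes the spline bias small compared with $\sigma/\sqrt n$. For an arbitrary $q\asymp n^{1/(2d+1)}$, the same proof works with a larger constant in place of $8$.

\section{Counterexamples to the Printed Statement}\label{sec:ex}

Both examples satisfy (A1)--(A8) and the signal strength hypothesis of \cite{YYWZ}.

\subsection{Condition (J1) Cannot Be Dropped}

Let $\epsilon_1[t]$ have density $3/4-|x|/2$ on $[-1,1]$, and let $\epsilon_2[t],\epsilon_3[t],\epsilon_4[t]$ be uniform on $\{\pm1/2\}$. Take all these variables independent; each has variance $1/4$. Let $T$ have period $1$, with $T(x)=2x$ on $[-1/4,1/4]$ and $T(x)=1-2x$ on $[1/4,3/4]$. For $\theta\in(0,1)$ put
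\begin{gather*}
X_1[t+1]=\epsilon_1[t+1],\qquad X_k[t+1]=\tfrac12X_1[t]+\epsilon_k[t+1]\quad(k=2,3),\\
X_4[t+1]=\theta\,T(X_2[t])+(1-\theta)\,T(X_3[t])+\epsilon_4[t+1].
\end{gather*}
The process is stationary and $2$-dependent. Each coordinate has a symmetric density on $[-1,1]$ with values in $[1/4,3/4]$. The component functions are odd and Lipschitz, and may be cut off continuously outside $[-1,1]$. Since $X_2[t]-X_3[t]$ is an integer, $T(X_2[t])=T(X_3[t])$, so the data do not depend on $\theta$. Hence no estimator, even one that knows the parents, is consistent for $f_{42}=\theta T$ at two values of $\theta$.

\subsection{The Parameter $\gamma$ Must Be at Least of Order $q$}

Let $p=2$ and $i=1$, and let all $X_j[t]$ be independent and uniform on $[-1,1]$. Then (J1) and (J2) hold, $S=\emptyset$ and $\bo=0$. Take $q\asymp n^{1/(2d+1)}$. The projection $\Pi$ onto the column space of $Z_2$ is independent of $y$. By Lemma~\ref{lem:gram}, it has rank $q-1$ with probability tending to one. Given such a $\Pi$, the form $y^\top\Pi y$ has mean $\sigma^2(q-1)$ and variance at most $C\tr\Pi^2\le Cq$. Fitting block $2$ by least squares therefore lowers the loss by $(1+o_P(1))\sigma^2q/(2n)$. It costs a penalty of at most $\gamma\lambda^2/2=(64+o(1))\sigma^2\gamma/(2n)$. So if $\gamma\le q/65$, and in particular if $\gamma$ is fixed, the probability that $\bo$ minimizes $F$ tends to zero.

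\section{Conclusions}

Once its hypotheses are repaired, the oracle theorem of \cite{YYWZ} follows from one bound for mixing averages, one martingale bound and convexity. We have shown that (J1) and the scaling of $\gamma$ cannot be omitted. We do not claim that (J2) or \eqref{eq:growth} is the weakest possible condition. When $p$ is too large to take $m=p$, we prove optimality and uniqueness among sparse vectors only; we do not settle whether $\bo$ is then also the unrestricted global minimizer. The separate algorithmic theorem of \cite{YYWZ} is not considered here.

\section{Appendix: Proofs of the Theoretical Results}

\subsection{A Basic Lemma}

\begin{lemma}\label{lem:mart}
Assume (H2), fix $B\ge1$, and let $q\to\infty$ with $q^2/n\to0$. Let $w[t]\in\R^q$ be $\Fc_t$-measurable with $\|w[t]\|\le B$. Let $V$ be a deterministic symmetric matrix with $\tr V\le2$ and $I/q\preceq V\preceq BI/q$. Then for large $n$,
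\[
\Pb\Big(\overline{ww^\top}\preceq V\ \text{ and }\ \|\overline{\ve w}\|>4\sigma/\sqrt n\Big)\le2e^{-q/(120B)}.
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:mix}}

Choose a positive integer $h\le Cz$ with $nC_0\rho^h\le e^{-z}/2$, and split $\{1,\dots,n\}$ into residue classes modulo $h$. Consider a class of size $N\ge1$. Detaching its last variable repeatedly shows that its joint law is within $NC_0\rho^h$ of the product of its marginals.

Under that product law, let $G=\|\sum(U_t-\E U_t)\|$, the sum being over the class. Then $\E G\le(\E G^2)^{1/2}\le\sqrt N$, and changing one variable changes $G$ by at most $2$. For such a function of $N$ independent variables, the bounded differences inequality \cite{McD} states that $\Pb(G>\E G+s\sqrt N)\le e^{-s^2/2}$.

Take $s=\sqrt{6z}$. Under the true law, outside an event of probability at most $nC_0\rho^h+ne^{-3z}\le e^{-z}$, every class has $G\le(1+s)\sqrt N$. By Cauchy--Schwarz, these bounds sum to at most $(1+s)\sqrt{hn}\le Cz\sqrt n$. \qed

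\subsection{Proof of Lemma \ref{lem:gram}}

(i) The matrix $\Sigma_{jj}+\mu_j\mu_j^\top=\E\,\overline{\phi(X_j)\phi(X_j)^\top}$ has trace at most $1$ and norm at most $C/q$, by (H3) and \eqref{eq:spline}.

(ii) Apply Lemma~\ref{lem:mix}, with $z=3\log(np)$, to constant multiples of the bounded sequences $\ve_t$, $x_j[t]$ and $x_j[t]x_k[t]^\top$. For the last, use the Frobenius norm, which dominates the operator norm. There are at most $3p^2$ sequences.

(iii) Let $v_j\in H$ and $s\in\R$. Since $v_j^\top\phi-s=(v_j-s\mathbf 1)^\top\phi$ and $v_j\perp\mathbf 1$,
\[
\E\big(v_j^\top\phi(X_j[t])-s\big)^2\ge c\|v_j-s\mathbf 1\|^2/q\ge c\|v_j\|^2/q.
\]
So $\Var(v_j^\top x_j[t])\ge c\|v_j\|^2/q$, and (J1) gives $v^\top\Sigma v\ge n^{-1}\sum_t\Var(v^\top x[t])\ge c\|v\|^2/q$. On $\Ec_1$,
\[
|v^\top(\hS-\Sigma)v|\le2\delta\Big(\sum_j\|v_j\|\Big)^2\le4m\delta\|v\|^2,
\]
and $m\delta=o(1/q)$. \qed

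\subsection{Proof of Lemma \ref{lem:mart}}

Write $M=\sum_t\ve_tw[t]$, $\mathcal G=\{\overline{ww^\top}\preceq V\}$ and $\tau=\sqrt{q/(40B)}$. Let $g\sim N(0,I_q)$ be independent of the data. We bound $P=\Pb(\mathcal G,\ g^\top M\ge4\sigma\tau\sqrt n)$ from both sides.

\emph{Lower bound.} Given the data, $g^\top M\sim N(0,\|M\|^2)$. For large $\tau$, a standard normal variable exceeds $\tau$ with probability at least $e^{-\tau^2}$. Hence
\[
P\ge e^{-\tau^2}\,\Pb(\mathcal G,\ \|M\|>4\sigma\sqrt n).
\]

\emph{Upper bound.} The eigenvalues of $8\tau^2V$ lie in $[0,1/5]$, where $-\log(1-z)\le5z/4$. Thus
\[
\E e^{4\tau^2g^\top Vg}=\det(I-8\tau^2V)^{-1/2}\le e^{10\tau^2},\qquad\text{and so}\qquad\Pb(g^\top Vg>3)\le e^{-2\tau^2}.
\]
Now fix $g$ with $g^\top Vg\le3$, so that $\|g\|^2\le3q$. Put $\eta=2\tau/(3\sigma\sqrt n)$. Then $|\eta\ve_tg^\top w[t]|=O(q/\sqrt n)$ uniformly, which is at most $1$ for large $n$. Since $e^z\le1+z+z^2$ on $[-1,1]$, conditioning successively on $\Fc_n,\dots,\Fc_1$ gives
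\[
\E\exp\Big(\eta\,g^\top M-\eta^2\sigma^2\sum_t(g^\top w[t])^2\Big)\le1.
\]
On $\mathcal G\cap\{g^\top M\ge4\sigma\tau\sqrt n\}$ the exponent is at least $\frac83\tau^2-\frac43\tau^2$. Markov's inequality, averaged over $g$, yields $P\le e^{-4\tau^2/3}+e^{-2\tau^2}$.

The two bounds together give $\Pb(\mathcal G,\ \|M\|>4\sigma\sqrt n)\le2e^{-\tau^2/3}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Throughout, $n$ is large. By \eqref{eq:growth} we have $mq\delta\to0$ and $\log(np)=o(q)$, and therefore $\delta^2=o(n^{-1/2})$. The constants $c,C$ do not depend on $K$.

\medskip\noindent\textbf{Step 1: Partialling out the parents.} For $j\notin S$ let $\Gamma_j=\Sigma_{jS}\Sigma_{SS}^{-1}$, where the inverse is taken on $H^S$ and extended by zero. Then $\Gamma_j\Sigma_{SS}=\Sigma_{jS}$. For $j\in S$ let $\Gamma_j=0$. Since $\|\Sigma_{jk}\|^2\le\|\Sigma_{jj}\|\|\Sigma_{kk}\|$, Lemma~\ref{lem:gram} and (H1) give $\|\Gamma_j\|\le C$. The vectors
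\[
w_j[t]=x_j[t]-\Gamma_jx_S[t]
\]
are thus bounded by a constant. They are $\Fc_t$-measurable because $\Gamma_j$ is deterministic. Also $\E\,\overline{w_jw_j^\top}=\Sigma_{jj}-\Gamma_j\Sigma_{SS}\Gamma_j^\top\preceq\Sigma_{jj}$. So on $\Ec_1$,
\[
\overline{w_jw_j^\top}\preceq\Sigma_{jj}+C\delta I\preceq V_j:=\Sigma_{jj}+I/q.
\]
By Lemma~\ref{lem:gram}(i), Lemma~\ref{lem:mart} applies to each pair $w_j,V_j$ with a common constant $B$. Hence the event
\[
\Ec=\Ec_1\cap\Big\{\max_j\|\overline{\ve w_j}\|\le4\sigma/\sqrt n\Big\}
\]
fails with probability at most $3/(n^3p)+2pe^{-cq}\le(np)^{-1}$. From now on we work on $\Ec$.

\medskip\noindent\textbf{Step 2: The gradient at the oracle solution.} Let $\xi=Z^\top(y-Z\beta^*)/n$. By \eqref{eq:approx}, the $t$-th entry of $y-Z\beta^*$ is $\ve_t+R_t$ plus a term that does not depend on $t$, where $R_t=\sum_{j\in S}e_j(X_j[t])$ and $|R_t|\le Cq^{-d}$. The columns of $Z$ are centered, so that term drops out, and
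\[
\xi_j-\Gamma_j\xi_S=\overline{\ve w_j}-\bar\ve\,\bar w_j+\overline{(R-\bar R)\,w_j}.
\]
The second term has norm at most $C\delta^2$. By Cauchy--Schwarz against a unit vector, the third has norm at most $Cq^{-d}\|V_j\|^{1/2}\le Cq^{-d-1/2}\le CK^{-d-1/2}/\sqrt n$. For $K$ large enough we obtain
\begin{equation}\label{eq:key}
\|\xi_j-\Gamma_j\xi_S\|\le6\sigma/\sqrt n\qquad\text{for all }j.
\end{equation}
By Lemma~\ref{lem:gram}(iii), $\bo$ is unique. The error $D=\bo_S-\beta_S^*\in H^S$ solves the normal equations $\hS_{SS}D=\xi_S$. Using \eqref{eq:key} for $j\in S$ gives
\begin{equation}\label{eq:D}
\|D\|\le Cq/\sqrt n.
\end{equation}
Let $u=Z^\top(y-Z\bo)/n$, so that $u_S=0$. For $j\notin S$,
\[
u_j=\xi_j-\hS_{jS}D=(\xi_j-\Gamma_j\xi_S)-(\hS_{jS}-\Gamma_j\hS_{SS})D.
\]
Since $\Sigma_{jS}-\Gamma_j\Sigma_{SS}=0$, the last term has norm at most $C\delta\|D\|=o(n^{-1/2})$. Finally, $\gamma\lambda=o(\sqrt q)$, while $\|\bo_j\|\ge c\sqrt q$ for $j\in S$ by \eqref{eq:signal} and \eqref{eq:D}. We have shown that
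\begin{equation}\label{eq:kkt}
\|u_j\|\le7\sigma/\sqrt n<\lambda\quad(j\notin S),\qquad\qquad\|\bo_j\|>\gamma\lambda\quad(j\in S).
\end{equation}

\medskip\noindent\textbf{Step 3: Optimality.} By \eqref{eq:kkt}, $\bo$ has support $S$, and the penalty on $S$ is constant near $\bo$. For small $\Delta\in H^p$, therefore,
\[
F(\bo+\Delta)-F(\bo)=\frac12\Delta^\top\hS\Delta+\sum_{j\notin S}\Big(\lambda\|\Delta_j\|-u_j^\top\Delta_j-\frac{\|\Delta_j\|^2}{2\gamma}\Big).
\]
Each summand is positive for small $\Delta_j\ne0$, by \eqref{eq:kkt}. The first term is nonnegative, and it is positive if $\Delta\ne0$ is supported on $S$. This proves (a).

For (b), write
\[
F(\beta)=\Big[\frac{\|y-Z\beta\|^2}{2n}-\frac{\|\beta\|^2}{2\gamma}\Big]+\sum_j\Big[r(\|\beta_j\|)+\frac{\|\beta_j\|^2}{2\gamma}\Big].
\]
The sum is convex, because $r(z)+z^2/(2\gamma)$ has the positive nondecreasing derivative $\max(\lambda,z/\gamma)$. Let $\beta'$ be $m$-sparse, and let $L\subseteq H^p$ consist of the vectors supported on the union of $S$ and the support of $\beta'$. This union has at most $2m$ elements. If $\gamma\ge Kq$ and $K$ is large enough, Lemma~\ref{lem:gram}(iii) makes the first bracket strictly convex on $L$. So $F$ is strictly convex on $L$, and its local minimizer $\bo$ is its only minimizer and only stationary point there. If $\beta'\ne\bo$, it follows that $F(\beta')>F(\bo)$ and that $\beta'$ is not stationary. This proves (b).

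\medskip\noindent\textbf{Step 4: The rate.} For $j\notin S$ we have $\widehat f_j=f_j=0$. For $j\in S$, centering \eqref{eq:approx} at its sample average gives
\[
\widehat f_j-f_j=D_j^\top(\phi-\mu_j-\bar x_j)-\big(e_j-\overline{e_j(X_j)}\big)-\overline{f_j(X_j)}.
\]
On $\Ec$, the first term has $L^2$ norm at most $C\|D\|/\sqrt q\le C\sqrt{q/n}$, by \eqref{eq:spline}, Lemma~\ref{lem:gram} and \eqref{eq:D}. The second has norm at most $Cq^{-d}$. The third is $O_P(\log n/\sqrt n)$, by (H4) and Lemma~\ref{lem:mix} with $z=\log n$. Since $\Pb(\Ec)\to1$ and $q\asymp n^{1/(2d+1)}$, all three are $O_P(n^{-d/(2d+1)})$. Squaring and summing over the at most $\CP$ parents completes the proof. \qed

\end{document}
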